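# On the Relationship between Correction Queries with Different Edit Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edit distance correction query returns a string of the target language nearest to the learner's guess. We ask whether what can be learned depends on the costs that the teacher assigns to edit operations. Without time bounds, all rational costs give the same model. In polynomial time, two cost tables give comparable models only if they are proportional. More generally, we determine exactly when a teacher can be replaced by a finite panel of other, possibly approximate, teachers. We also characterize the sets of substitution costs at which a class of regular languages can be efficiently learnable. For instance, some class is learnable exactly at the irrational costs, but none is learnable exactly at the transcendental ones. Finally, for costs that do not depend on letters, we identify the only new exact simulation that a blank symbol in the queries makes possible.

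**Keywords:** query learning, correction query, weighted edit distance.

## 1 Introduction

Two adults who hear the same faulty sentence may repair it differently. One prefers to supply a missing word, the other to replace a wrong one. Both give truthful and helpful answers, so one might expect that a child who can learn from the first can also learn from the second, perhaps by asking more questions.

In Angluin's query model [1], such repairs are described by the *edit distance correction queries* (EDCQs) of Becerra-Bonache, de la Higuera, Janodet and Tantini [2]. Tîrnăucă [3] showed that EDCQs have the same power as membership queries (MQs) when time is unbounded, and more power in polynomial time. She also showed that the numerical parameter of another type of correction, the bound in length bounded correction queries, has no effect in either setting.

EDCQs have numerical parameters too, namely the costs of the edit operations, which are all set to 1 in [3]. Do these matter? When can a learner who needs one teacher make do with another?

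The earlier results known to us concern particular classes or give sufficient conditions. The work [2] on balls of strings includes experiments with approximate answers and, as we recall it, uses cheaper substitutions to save queries. For the related *contrastive queries*, Mansouri et al. [4] study several metrics, and Mousawi, San Pietro and Zilles [5] prove that learnability is preserved when a distance is replaced by one that refines it. There are also reductions between different edit distances [6,7]. These transform both strings, whereas a learner can change the query but not the target language.

We give a necessary and sufficient condition, valid for all positive costs, all accuracies, all finite panels of teachers and all alphabets with at least two letters. It says that no polynomial strategy guarantees more than putting the original question to every available teacher and keeping the best answer. The simulation resembles the weighted sum method in multiobjective optimization [8]. The lower bound uses the adversary argument of [1] and the idea of shielding a hidden point by decoys, which Prabhu and Woodruff [9] use in the hypercube. The main work is to control all alignments of an arbitrary query with the hidden string.

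Section 2 contains the definitions and Section 3 treats learning without time bounds. Section 4 proves the results on polynomial time and ends with a summary and open questions.

## 2 Preliminaries

Fix an alphabet $\Sigma=\{a_1,\dots,a_\sigma\}$ with $\sigma\ge2$, and let $\lambda$ be the empty string. We write $[y]$ for the set of anagrams of a string $y$.

An *operation* is a pair $o=(a,b)$ of distinct elements of $\Sigma\cup\{\lambda\}$, read as "replace $a$ by $b$". A *table* $c$ gives each operation a positive real cost, and $c(a,a)=0$. The distance $d_c(v,w)$ is the least cost of a sequence of operations turning $v$ into $w$. It need not be symmetric. We put $d_c(v,L)=\min_{w\in L}d_c(v,w)$, and write $d$ for the distance with unit costs.

Replacing each $c(a,b)$ by $d_c(a,b)$ does not change $d_c$, so all tables are assumed to satisfy the triangle inequality. The table in which insertions cost $I$, deletions $E$ and substitutions $S\le I+E$ is written $\langle I,E,S\rangle$. For $0<s\le2$ we abbreviate $\langle1,1,s\rangle$ to $\langle s\rangle$.

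An *alignment* of $v$ with $w$ is a sequence of columns $(a,b)\ne(\lambda,\lambda)$ whose first entries spell $v$ and whose second entries spell $w$. An *edit column* has $a\ne b$, and a *run* is a sequence of consecutive columns. The least cost of an alignment is $d_c(v,w)$ [10]. If all operations have cost in $[1/C,C]$, an optimal alignment therefore has at most $C^2d(v,w)$ edit columns.

**Lemma 1.** *Let $w$ be an anagram of $w'$.*

*(i) If $w'$ is obtained from $v$ by $k$ applications of one operation $o$, then $d_c(v,w)\ge kc(o)$.*

*(ii) If $w'$ is obtained from $v$ by $k$ substitutions $(a_1,a_2)$ and $l$ insertions of $a_2$, then $d_{\langle s\rangle}(v,w)\ge ks+l$.*

*Proof.* Suppose that $\varphi(\lambda)=0$ and $\varphi(b)-\varphi(a)\le c(a,b)$ for all operations. Extending $\varphi$ additively to strings gives $d_c(v,w)\ge\varphi(w)-\varphi(v)=\varphi(w')-\varphi(v)$. For (i), with $o=(a,b)$, take $\varphi(t)=c(a,t)-c(a,\lambda)$. For (ii), take $\varphi(a_1)=1-s$ and $\varphi=1$ on the other letters. □

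### 2.1 Learning Models

A *teacher* is a pair $T=(c,\alpha)$, where $c$ is a table and $\alpha\ge1$. Given a non-empty target $L$ and a query $q$, it answers Yes if $q\in L$. Otherwise it returns any $w\in L$ with
$$d_c(q,w)\le\alpha\,d_c(q,L).$$
These answers are called *legal*. The teacher is *exact* if $\alpha=1$. Ordinary EDCQs are answered by the exact teacher with unit costs.

A learner is a Turing machine that asks queries and must halt with a correct description of the target, whichever legal answers it receives. Its time includes writing the queries and reading the answers. A regular language is described by a deterministic finite automaton, and its size is the number of states of its minimal one.

We denote by $\mathit{Pol}(T_1,\dots,T_m)$ the collection of classes learnable in time polynomial in the size of the target when each query may be addressed to any member of the *panel* $T_1,\dots,T_m$. A class is *indexable* if its languages can be enumerated with uniformly decidable membership. Our inclusions hold for all classes, and our non-inclusions are witnessed by indexable ones.

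## 3 Learning with Weighted Corrections

The argument of [3, Theorem 2] extends directly to other costs.

**Proposition 1.** *If the table of $T$ is rational, then an indexable class is learnable from $T$ if and only if it is learnable with MQs.*

*Proof.* Every answer reveals whether the query is in the target. Conversely, MQs on all strings in turn find some $w_0\in L$. Only finitely many strings $w$ satisfy $d_c(q,w)\le d_c(q,w_0)$, and testing them yields a nearest one. □

## 4 Polynomial Time Learning with Weighted Corrections

All our lower bounds hide a randomly edited periodic string in a known background language. We describe this construction first.

### 4.1 Hiding a String

Given an integer $K\ge1$ and $0<\varepsilon\le1$, put
$$h=\lceil2K/\varepsilon\rceil,\qquad M=2^{1+\lceil(6K+8)/\varepsilon\rceil},\qquad u=a_1^ha_2^h\cdots a_\sigma^h .$$
A *slot* consists of $2h+1$ copies of $u$, and a *zone* consists of $M$ slots. Let $x=x_r$ consist of $r$ zones, and let $n=|x|$. Thus $n=\Theta(r)$ and $n\ge4Kr$.

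Fix strings $v_1,\dots,v_r$, all different from $u$, with $\bigl||v_i|-|u|\bigr|\le h$. For $\theta\in\{1,\dots,M\}^r$, obtain $z_\theta$ from $x$ by replacing, in each zone $i$, the middle copy of $u$ in slot $\theta_i$ by $v_i$.

The factor $a_1a_2$ shows that $u$ occurs in a power of $u$ only at multiples of $|u|$. Hence $uv_iu$ is not a factor of any power of $u$. It follows that the strings $z_\theta$ differ from $x$ and from each other, and that $\theta$ can be read off from $z_\theta$.

An alignment of a string $q$ with $z_\theta$ *exposes* zone $i$ if, for some $e,f\ge1$, one of its runs aligns a factor $u^{e+f+1}$ of $q$ with the factor $u^ev_iu^f$ of the modified slot. Such a run has to pay for the modification. The next lemma says that no query near $x$ can avoid paying for most of them.

**Lemma 2.** *Let $q$ be a string over any alphabet containing $\Sigma$, with $d(q,x)\le Kr$. For all but a fraction $2^{-r}$ of the vectors $\theta$, every alignment of $q$ with $z_\theta$ that has at most $Kr$ edit columns exposes at least $(1-\varepsilon)r$ zones.*

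*Proof.* A position in a string means the length of a prefix. Fix an optimal unit cost alignment of $q$ with $x$, and call the positions of $q$ at the two ends of each edit column *cuts*. There are at most $2Kr$ cuts, and they do not depend on $\theta$. A factor of $q$ of length at least two with no cut strictly inside it is a factor of $x$.

Let $A$ be an alignment of $q$ with $z_\theta$ that has at most $Kr$ edit columns. Call a zone *heavy* if the run from the first to the last letter of its modified slot has at least $h$ edit columns. These runs are disjoint, so at most $Kr/h\le\varepsilon r/2$ zones are heavy.

Suppose that zone $i$ is not heavy. On each side of $v_i$, one of the $h$ copies of $u$ in the slot is matched without any edit column. The run from the first of these copies to the second aligns a factor $g_i$ of $q$, beginning and ending with $u$, with some $u^ev_iu^f$. If $g_i$ is a factor of $x$, then it is a power of $u$. Since
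$$\bigl||g_i|-(e+f+1)|u|\bigr|\le(h-1)+h<|u|,$$
it then equals $u^{e+f+1}$, and the zone is exposed. Otherwise $g_i$ has a cut strictly inside it, and we call the zone *masked*.

It remains to bound the probability, for uniform $\theta$, that some such $A$ masks $t>\varepsilon r/2$ zones $i_1<\dots<i_t$. Choose cuts $b_1<\dots<b_t$ inside their factors. Take a column boundary of $A$ at position $b_l$ of $q$, and let $b_l+\delta_l$ be its position in $z_\theta$. This position lies in the modified slot of zone $i_l$. Only insertions and deletions change the difference between the two positions, so with $\delta_0=0$ we have
$$\sum_{l=1}^t|\delta_l-\delta_{l-1}|\le Kr.$$

There are at most $2^r$ choices for the zones and $2^{2Kr}$ for the cuts. For each choice there are at most $2^t\binom{Kr+t}{t}\le2^{(K+2)r}$ sequences $(\delta_l)$. The total is at most $2^{(3K+3)r}$.

Fix one choice of all these data. The starting position of each zone in $z_\theta$ is independent of $\theta$, and a modified slot is less than twice as long as an unmodified one. So at most two values of $\theta_{i_l}$ put $b_l+\delta_l$ in the modified slot of zone $i_l$. This happens for all $l$ with probability at most
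$$(2/M)^t\le2^{-(3K+4)r}.$$
A union bound finishes the proof. □

Queries far from $x$ are dealt with by putting them in the language. For an integer $R\le n/4$, let
$$H=\{w\in\Sigma^*: d(w,u^*)\le R\text{ and }\bigl||w|-n\bigr|\le R\}.$$
For $w\in H$, the length of a nearest power of $u$ is within $2R$ of $n$. Hence
$$d(x,w)\le R\ \Longrightarrow\ w\in H\ \Longrightarrow\ d(x,w)\le3R. \tag{1}$$
A *background* is a language $B=(\Sigma^*\setminus H)\cup[y_1]\cup\dots\cup[y_m]$.

**Lemma 3.** *Let $L$ consist of a background and one or two further strings of $H$, and suppose that $x\notin L$. Then the size of $L$ is greater than $n$ and is $O(n^{\sigma+1})$. An automaton for $L$ can be built in time polynomial in $n$.*

*Proof.* The language is cofinite. The states visited on the rejected string $x$ are therefore distinct, since otherwise pumping would give infinitely many rejected strings.

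For the upper bound, send all inputs longer than $2n$ to an accepting sink. After a shorter input $w$, store its letter counts and the numbers $d(w,u^*u')$ for all proper prefixes $u'$ of $u$. These numbers can be updated letter by letter by the usual dynamic program. They are $O(n)$ and differ from each other by less than $|u|$, so they form only $O(n)$ vectors. Remembering whether $w$ is a prefix of a further string, and which prefix it is, adds $O(n)$ states. □

The *default answer* to $q$ is Yes if $q\in B$. Otherwise it is a fixed string of $B$ nearest to $q$ under the table of the teacher being asked.

**Lemma 4.** *Let $L_\theta$ be $M^r$ distinct languages. Suppose that the default answer to each query is legal for all but a fraction $\tau$ of them. Then a learner, even a randomized one, that identifies each $L_\theta$ with probability at least $1/2$ needs at least $1/(4\tau)$ queries in the worst case.*

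*Proof.* Choose $\theta$ uniformly, and give the default answer whenever it is legal. Fix the coins of a learner that asks at most $t$ queries. For all but a fraction $t\tau$ of the targets, it receives only default answers and so produces one fixed output. Its success probability is at most $t\tau+M^{-r}\le t\tau+1/4$. □

### 4.2 Replacing One Teacher by Others

Let $T=(c,\alpha)$ and $T_j=(c_j,\alpha_j)$ for $1\le j\le m$, and write $d_j$ for $d_{c_j}$. Define
$$\kappa_j=\max_o\frac{c(o)}{c_j(o)},\qquad 
\rho=\min_\mu\,\max_o\ \sum_{j=1}^m\mu_j\alpha_j\kappa_j\frac{c_j(o)}{c(o)},$$
where $\mu$ ranges over probability vectors. For a non-zero, non-negative vector $p$ indexed by operations, put $c(p)=\sum_op_oc(o)$. The minimax theorem for matrix games gives
$$\rho=\max_p\,\min_j\ \frac{\alpha_j\kappa_jc_j(p)}{c(p)}. \tag{2}$$

**Theorem 1.** *(a) If $\rho\le\alpha$, and $m=1$ or $c$ is rational, then $\mathit{Pol}(T)\subseteq\mathit{Pol}(T_1,\dots,T_m)$.*

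*(b) If $\rho>\alpha$, then some indexable class of cofinite languages belongs to $\mathit{Pol}(T)\setminus\mathit{Pol}(T_1,\dots,T_m)$. Its members with parameter $n$ have size $O(n^{\sigma+1})$. They are learnable with $O(\log n)$ queries to $T$, of which only one returns a correction. They require $2^{\Omega(n)}$ queries to the panel, even for a randomized learner.*

Rationality in (a) serves only to let the learner compare distances.

*Proof.* (a) Put the query $q$ to every member of the panel. If $q\notin L$, keep the answer nearest to $q$ under $c$. To see that it is legal for $T$, let $p$ count the operations in a cheapest $c$-transformation of $q$ into a string of $L$. By (2), some $j$ satisfies $\alpha_j\kappa_jc_j(p)\le\alpha c(p)$. The answer $w_j$ of $T_j$ then satisfies
$$d_c(q,w_j)\le\kappa_jd_j(q,w_j)\le\kappa_j\alpha_jc_j(p)\le\alpha\,d_c(q,L).$$
If $\ell$ is the length of a shortest string of $L$, all the answers have length $O(|q|+\ell)$, and the simulated learner reads at least $\ell$ letters. The overhead is therefore polynomial.

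(b) *The class.* Choose an integer $C$ such that all costs in all the tables lie in $[1/C,C]$. By (2) and continuity, there are a rational probability vector $p$ and $0<\eta\le1$ with
$$\alpha c(p)/\kappa_j\le\alpha_j\bigl(c_j(p)-2\eta\bigr)\qquad\text{for all }j.$$
Choose an integer $r_0>C/\eta$ with $r_0p$ integral, and let $r$ range over $r_0,2r_0,4r_0,\dots$. Use the construction of Section 4.1 with
$$R=\lceil\alpha\rceil C^2r,\qquad K=10\lceil\alpha\rceil C^6,\qquad\varepsilon=\eta/(2C).$$
Obtain each $v_i$ from $u$ by a single operation, using $o$ in exactly $p_or$ zones.

Let $o_j$ attain the maximum defining $\kappa_j$, and put
$$k_j=\lfloor\alpha rc(p)/c(o_j)\rfloor+1\le2R.$$
Obtain the decoy $y_j$ from $x$ by applying $o_j$ once in each of the first $k_j$ copies of $u$. Since $C<\eta r$,
$$k_jc_j(o_j)\le\alpha rc(p)/\kappa_j+C<\alpha_jr\bigl(c_j(p)-\eta\bigr). \tag{3}$$
Let $B$ be the background with these decoys. The class consists of the languages $L_\theta=B\cup\{z_\theta\}$ for all $r$ and $\theta$. It is defined effectively from finitely many constants, once $\alpha c(p)/c(o_j)$ is rational for each $j$. If one of these numbers is irrational, replace it in the definition of $k_j$ by a slightly larger rational. As $C<\eta r_0$, this can be done so that $k_j\le2R$ and the outer inequality of (3) still hold for all $r$. The class is thus indexable.

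*Learning from $T$.* We have $d_c(x,z_\theta)\le rc(p)$. By Lemma 1, every anagram of $y_j$ has $c$-distance at least $k_jc(o_j)>\alpha rc(p)$ from $x$. By (1), every string outside $H$ has $c$-distance greater than $R/C\ge\alpha rc(p)$ from $x$. So $x\notin L_\theta$, and the only legal answer to $x$ is $z_\theta$.

The learner asks $x_{r_0},x_{2r_0},\dots$ in turn. The strings preceding $x_r$ have length at most $n/2$, so they lie outside $H$ and are answered Yes. The first correction thus reveals both $r$ and $\theta$. By Lemma 3, the learner runs in polynomial time.

*Learning from the panel.* We claim that if $d(q,x)\le9C^2R$, then for all but a fraction $2^{-r}$ of the vectors $\theta$,
$$d_j(q,B)<\alpha_jd_j(q,z_\theta). \tag{4}$$

We have $d(q,z_\theta)\le10C^2R$, so an optimal $c_j$-alignment of $q$ with $z_\theta$ has at most $10C^4R=Kr$ edit columns. Outside the exceptional set of Lemma 2, it exposes all but $\varepsilon r$ zones. By Lemma 1, the exposing run of a zone modified by $o$ costs at least $c_j(o)$.

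Replace each exposing run by the exact matching of its power of $u$. This undoes the corresponding modifications and saves at least $rc_j(p)-C\varepsilon r$. Undoing the other modifications costs at most $C\varepsilon r$. Therefore
$$d_j(q,x)\le d_j(q,z_\theta)-r\bigl(c_j(p)-\eta\bigr). \tag{5}$$
Together with (3) and $\alpha_j\ge1$, this gives
$$d_j(q,y_j)\le d_j(q,x)+k_jc_j(o_j)<\alpha_jd_j(q,z_\theta),$$
which proves (4).

If $q\in B$, the default answer is always legal. If $q\notin B$, then $q\in H$ and the claim applies. Whenever (4) holds, $q\ne z_\theta$ and the default answer is legal. Lemma 4 now gives a lower bound of $2^{r-2}$ queries. □

The exponent has the right order, since $2^{O(n)}$ MQs suffice for this class.

For two tables define
$$\Delta(c,c')=\max_o\frac{c(o)}{c'(o)}\cdot\max_o\frac{c'(o)}{c(o)}.$$
Its logarithm is Hilbert's projective metric, and $\Delta(c,c')=1$ exactly when the tables are proportional. The case $m=1$ of Theorem 1 reads as follows.

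**Corollary 1.** *$\mathit{Pol}(c,\alpha)\subseteq\mathit{Pol}(c',\alpha')$ if and only if $\alpha'\Delta(c,c')\le\alpha$. In particular, exact teachers with non-proportional tables give incomparable models, and for a fixed table every loss of accuracy gives a strictly smaller model.*

A panel can do better than each of its members. Either of the exact teachers with tables $\langle1/2\rangle$ and $\langle2\rangle$ can replace $(\langle1\rangle,\alpha)$ if and only if $\alpha\ge2$. Together they can replace it if and only if $\alpha\ge3/2$.

For exact panels, the lower bound does not depend on how ties are broken. Inequality (4) is strict, so the proof works even if the teachers list all nearest strings. It also works for the contrastive queries of [5], which additionally answer $q\in L$ with a nearest non-member: a nearest non-member of $B$ remains a legal answer unless it equals $z_\theta$. Thus, among weighted edit distances, the sufficient condition of refinement in [5, Proposition 2] is also necessary.

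### 4.3 The Costs at Which a Class Is Learnable

We now fix the class and vary the teacher. The *spectrum* of a class $\mathcal C$ is the set of $s\in(0,2]$ with $\mathcal C\in\mathit{Pol}(\langle s\rangle,1)$. Let $Q=\mathbb Q\cap(0,2]$. Recall that an $F_\sigma$ set is a countable union of closed sets.

**Theorem 2.** *A set $A\subseteq(0,2]$ is the spectrum of some class of regular languages if and only if $A\cup Q$ is an $F_\sigma$ set.*

Here the class is not required to be indexable, as there are only countably many indexable classes.

*Proof.* *Necessity.* Fix a class, a learner and a polynomial time bound with integer coefficients. Let $F$ be the set of irrational $s$ at which this learner succeeds on the class within the bound. At an irrational $s\notin F$, failure is witnessed by one target $L$ and a finite sequence of legal answers.

For a query $q\notin L$ in this sequence, consider the pairs $(k,l)$ such that $k$ substitutions and $l$ other operations can turn $q$ into a string of $L$. Only finitely many pairs are coordinatewise minimal. Since $s$ is irrational, exactly one pair minimizes $ks+l$, and the correction given is reached with that pair. The same pair is optimal at all costs near $s$.

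The whole failing computation therefore remains legal near $s$. So $F$ is closed relative to the irrationals, and $F\cup Q=\overline F\cup Q$, with closure taken in $(0,2]$. There are countably many learners and bounds, so the union of the spectrum with $Q$ is $F_\sigma$.

*A family that is hard exactly on an interval.* For sufficiency, we first consider rationals $0<\beta\le\gamma\le2$. Choose positive integers $D$ and $C$ with $\beta D,\gamma D$ integral and $C\ge\max(2,1/\beta)$. Use Section 4.1 with
$$R=4DCr,\qquad K=16DC^3,\qquad\varepsilon=1/2.$$
Let $u[k,l]$ be $u$ with its prefix $a_1^h$ replaced by $a_1^{h-k}a_2^{k+l}$. We use three modifications of $u$.

| String | Cost under $\langle s\rangle$ | Cheapest of the three when |
|---|---|---|
| $v=u[2D,0]$ | $2Ds$ | $s<\beta$ (strictly) |
| $v^\circ=u[D,\beta D]$ | $D(s+\beta)$ | $\beta\le s\le\gamma$ (ties allowed) |
| $v'=u[0,(\beta+\gamma)D]$ | $D(\beta+\gamma)$ | $s>\gamma$ (strictly) |

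Let $z_\theta$ use $v$ in every zone, and let $z'_\theta$ use $v'$ in every zone. Obtain $y$ from $z_\theta$, and $y'$ from $z'_\theta$, by using $v^\circ$ in one zone instead. The sets $[y]$ and $[y']$ depend neither on that zone nor on $\theta$. Let $B$ be the resulting background, and put
$$L_\theta=B\cup\{z_\theta,z'_\theta\}.$$
By (1) and letter counts, none of $x,z_\theta,z'_\theta$ lies in $B$.

Suppose that $s\notin[\beta,\gamma]$, and put $\omega=\min\{2Ds,D(\beta+\gamma)\}$. One of $z_\theta,z'_\theta$ has $\langle s\rangle$-distance at most $r\omega$ from $x$. By Lemma 1(ii) and the table, all anagrams of $y$ and $y'$ are strictly farther. Strings outside $H$ have distance greater than $\min(1,s)R$. This is at least $r\omega$: use $\min(1,s)\ge s/2$ when $s<\beta$, and $\min(1,s)\ge1/C$ when $s>\gamma$. Hence the query $x$ returns $z_\theta$ or $z'_\theta$, and either reveals $\theta$.

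Suppose instead that $s\in[\beta,\gamma]$, and let $q\notin B$. Optimal alignments of $q$ with $z_\theta$ and $z'_\theta$ have at most $4C^2R=Kr$ edit columns. By Lemma 2, for all but a fraction $2^{1-r}$ of the vectors $\theta$, each of them exposes a zone. In particular, $q\notin L_\theta$.

Replace an exposing run by one that produces $v^\circ$ in place of $v$ or $v'$. By Lemma 1(ii) and the table, the cost does not increase, and the new alignment leads to a string of $B$. So the default answer is legal. By Lemma 4, the family requires at least $2^{r-3}$ queries.

*Combining the families.* Take a computable list $J_1,J_2,\dots$ in which every such interval $[\beta,\gamma]$ appears infinitely often. Let $\mathcal F_k$ be the family for $J_k$, with $r=r_k$.

Choose the $r_k$ effectively so that the lengths of the strings $x$ at least double at each step. Also take $r_k$ larger than $k$, than the constant factors in the construction and in Lemma 3, and than the time needed to compute these constants for the first $k$ intervals. One polynomial in $r_k$ then bounds the sizes and construction times for all $k$.

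For a set $X$ of indices, let $\mathcal C_X=\bigcup_{k\in X}\mathcal F_k$. A learner asks the strings $x$ of $\mathcal F_1,\mathcal F_2,\dots$ in turn, and the first correction identifies $k$. If this correction has the form $z_\theta$ or $z'_\theta$, it identifies the target. Otherwise the learner asks all strings $z_\theta$ until one is accepted.

If $s\in J_k$ for only finitely many $k\in X$, the exhaustive search is needed for only finitely many targets, and the learner runs in polynomial time. Otherwise the lower bounds $2^{r_k-3}$ exclude every polynomial learner. The spectrum of $\mathcal C_X$ is therefore
$$\{s: s\in J_k\text{ for only finitely many }k\in X\}.$$

*Choosing the intervals.* Let $A\cup Q$ be $F_\sigma$. Its complement in $(0,2]$ is the intersection of decreasing open sets $U_l\subseteq(0,2)$. The maximal closed dyadic intervals contained in $U_l$ cover $U_l$, and each point lies in at most two of them.

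List these intervals for all $l$, keeping repetitions. Add infinitely many copies of $[t,t]$ for each $t\in Q\setminus A$. A number lies in infinitely many listed intervals exactly when it is outside $A$. Choosing a distinct index $k$ for each entry gives the required set $X$. □

**Corollary 2.** *There is an indexable class of regular languages whose spectrum consists of the irrational costs, and another whose spectrum consists of the rational costs. No class has the transcendental costs as its spectrum.*

*Proof.* For the first class, use all intervals that consist of one point. For the second, let $U_l$ be $(0,2)$ without the first $l$ rationals in a computable enumeration. In both cases $X$ can be enumerated effectively. For the last claim, the irrational algebraic numbers are countable and dense, so by Baire's theorem their complement is not $F_\sigma$. □

Unlike Theorem 1, the construction for a one-point interval uses the teacher's freedom to choose among equally near corrections.

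### 4.4 Queries with a Blank

Letters outside the target alphabet are known to help in some reconstruction problems [9,11]. They also allow a simulation that Corollary 1 otherwise excludes. In this subsection all tables are rational.

Let $T$ be the exact teacher with table $\langle I,E,S\rangle$. Let $T^\#$ use the same costs but accept queries over $\Sigma\cup\{\#\}$, the targets still being subsets of $\Sigma^*$. If $S>E$, let $T^\flat$ be the exact teacher with table $\langle S-E,E,S\rangle$. Otherwise put $T^\flat=T$.

**Theorem 3.** *For every teacher $T_0$,*
$$\mathit{Pol}(T_0)\subseteq\mathit{Pol}(T^\#)\iff\mathit{Pol}(T_0)\subseteq\mathit{Pol}(T,T^\flat).$$
*In particular, up to scaling, the exact teachers that $T^\#$ can replace are $T$ and $T^\flat$.*

*Proof.* Write $c_1,c_2$ for the tables of $T,T^\flat$. For a query $q$ with $t$ blanks, let $\bar q$ be $q$ with its blanks erased. An alignment $A$ of $q$ with $w\in\Sigma^*$ induces an alignment $\bar A$ of $\bar q$ with $w$: deletions of blanks disappear, and substitutions of blanks become insertions. If $S>E$, then $I\ge S-E$ gives
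$$c_1(A)\ge Et+c_2(\bar A), \tag{6}$$
with equality if $A$ has no insertions. The same holds for each run, counting only the blanks in that run.

For the implication from right to left, it suffices to simulate $T^\flat$ when $S>E$. Given a blank-free query $q_0\notin L$, first obtain any correction $w_0$. Every $c_2$-nearest correction has length at most
$$\ell=|q_0|+\lceil d_2(q_0,w_0)/(S-E)\rceil.$$
Form $q$ by putting $\ell$ blanks in every gap of $q_0$ and at both ends. By (6), $d_1(q,w)\ge Et+d_2(q_0,w)$ for all $w$. Equality holds when $|w|\le\ell$, since every insertion can then be made by substituting a blank. So the answer to $q$ is a legal answer of $T^\flat$ to $q_0$.

Conversely, suppose that the panel $T,T^\flat$ cannot replace $T_0$, and take the class built in Theorem 1(b). By Lemma 4, it suffices to show that each query $q$ with $t\ge1$ blanks satisfies $d_1(q,B)\le d_1(q,z_\theta)$ for all but a fraction $2^{-r}$ of the vectors $\theta$. Lemma 2 allows extra letters, so the proof of (4) already shows this when $d(q,x)\le9C^2R$.

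*Case $S\le E$.* Replacing every blank by $a_1$, or every blank by $a_2$, gives two strings that are nearest to $q$ in all of $\Sigma^*$. If either is in $B$, we are done. Otherwise both are within $3R$ operations of $x$. Their numbers of letters $a_1$ differ by $t$, so $t\le6R$ and $d(q,x)\le9R$.

*Case $S>E$.* Now $\bar q$ is nearest to $q$ in all of $\Sigma^*$, so we may assume $\bar q\notin B$ and hence $d(\bar q,x)\le3R$. If $t\le6C^2R$, then $d(q,x)\le9C^2R$. Assume therefore that $t>6C^2R$.

An optimal alignment of $q$ with $x$ or with $z_\theta$ costs at most $Et+4CR$. By (6), the alignment it induces has at most $4C^2R$ edit columns. Apply Lemma 2 to $\bar q$. In each exposing run, lifted to $q$, we can delete the blanks and match the other letters exactly. By (6) and Lemma 1, this saves at least $c_2(o)$ for a zone modified by $o$. As in (5), we obtain
$$d_1(q,x)\le d_1(q,z_\theta)-r\bigl(c_2(p)-\eta\bigr).$$

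An optimal alignment of $q$ with $x$ deletes at least $t-4C^2R\ge k_2$ blanks. If $o_2$ inserts a letter, substitute that letter for $k_2$ of these blanks. This reaches an anagram of $y_2$ at extra cost $k_2c_2(o_2)$. If $o_2$ is not an insertion, then $c_1(o_2)=c_2(o_2)$, and we can pass from $x$ to $y_2$ at the same extra cost. In both cases (3) gives $d_1(q,B)<d_1(q,z_\theta)$.

Finally, let $T_0=(c,1)$. Since $\kappa_jc_j\ge c$ in every entry, $\rho\le1$ holds only if $\kappa_jc_j=c$ for some $j$. This proves the last statement. □

For example, with a blank the exact teacher with table $\langle2,1,2\rangle$ can replace the one with table $\langle1,1,2\rangle$, although without it the two are incomparable. The ordinary EDCQ teacher replaces no additional teacher when given a blank.

### 4.5 The Global Picture

Let $c,c'$ be rational tables. The results compare the models as follows.

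| Setting | Result |
|---|---|
| No time bound | Every teacher is equivalent to MQs |
| Polynomial time, one teacher | $(c',\alpha')$ replaces $(c,\alpha)$ iff $\alpha'\Delta(c,c')\le\alpha$ |
| Polynomial time, a panel | The panel replaces $(c,\alpha)$ iff $\rho\le\alpha$ |
| Polynomial time, a blank | $T^\#$ replaces the same teachers as the panel $T,T^\flat$ |

So the two kinds of parameters behave very differently. All length bounds give a single polynomial model [3], while the edit costs give a continuum of pairwise incomparable models, of which the usual EDCQ model is one.

Our separating classes are cofinite and were built for the purpose. We do not know whether the same classification holds for finite languages whose size is the total length of their strings. We also leave open the effect of extra query letters with arbitrary costs.
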